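# The cost of ties in distributed bargaining on anonymous exchange networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask how many variables the agents of an exchange network must keep in order to reach an agreement from every initial condition. If the matching linear program has a unique solution and this solution is integral, we show that monotone 1-hop dynamics with two variables per agent converge to a Nash outcome. Ties change the answer. Consider Lipschitz update rules, possibly projected onto a box, for agents who have no unique identifiers and do not know the size of the network. Suppose that they converge to a stable allocation on every bipartite network. If each agent knows only its own edge weights and the equilibria are bounded, we prove that at least one variable per edge is needed on every connected regular bipartite graph. One per edge plus one per agent is enough. We also show that no monotone rule of this kind with bounded states succeeds, whatever its number of variables and its information radius.**

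## I. Introduction

Agents in an exchange network pair up along edges and divide the weights of the edges they use. Richert and Cortés [1], [2] showed that continuous-time distributed dynamics can find a division that is both stable and balanced, that is, a Nash outcome. Their design has two stages. Saddle-point dynamics solve the matching linear program, and 2-hop balancing dynamics then divide the surplus. With $n$ agents and edge set $\mathcal E$, the first stage has $n+2|\mathcal E|$ variables and reaches a stable allocation even when several matchings are optimal. The cascade has $2n+2|\mathcal E|$ variables and assumes a unique optimum.

An outcome, however, takes only two numbers per agent to describe, a payoff and a partner. These numbers also let the agents check stability locally. We therefore ask whether the edge variables can be removed. The answer depends on whether ties are allowed.

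*Literature review.* Kleinberg and Tardos [3] compute Nash outcomes centrally, and Azar et al. [4] give local dynamics for a fixed matching. The closest positive result is due to Bayati et al. [5]. Their 1-hop iteration keeps $2|\mathcal E|$ messages. For weights in $[0,1]$, it identifies a unique integral optimum in $O(n^4/g^2)$ steps, where $g$ is the gap of the linear program. We obtain the same order of time with $2n$ variables. Our analysis follows their plan of combining a rate for nonexpansive maps with a study of approximate fixed points.

The information needed to verify an allocation is a classical subject [6], [7]. For the present problem $O(n)$ numbers suffice, so verification bounds cannot explain the edge variables. Saari and Simon [8] and Jordan [9] showed, for exchange economies, that convergence can require more information than verification. We know of no published lower bound on the number of variables of bargaining dynamics.

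Our lower bounds borrow several tools. Graph covers were introduced to the study of anonymous networks by Angluin [10]. Our topological lemma adapts the Alexandrov width argument, as presented in [11, Theorem 6.2], to sets of fixed points. The use of Brouwer's theorem on the product of parameter and state spaces is as in [12]. Comparison with extremal solutions of monotone recursions on trees is familiar from the study of matchings in sparse graphs [13].

*Statement of contributions.* We work with Lipschitz rules, possibly projected onto a box, that must succeed from every initial condition on a graph and on all of its finite covers. Any rule that uses neither unique identifiers nor the network size, and works on all bipartite networks, meets the requirement on covers.

Our main result, Theorem IV.1, concerns rules with bounded equilibria in which a weight is known only to its two endpoints. It shows that $|\mathcal E|$ variables are necessary on every connected bipartite graph whose edges all lie in perfect matchings. Since $|\mathcal E|+n$ variables suffice, the bound is asymptotically exact for large average degree, and the first stage of [1] is then within a factor of about two of optimal.

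Second, Theorem IV.5 shows that monotone rules with bounded states cannot handle ties, for any number of variables and any information radius. This class contains the iteration of [5].

Third, when the linear program has a unique solution and it is integral, Theorem V.1 replaces the whole cascade of [1] by monotone 1-hop dynamics with two variables per agent. With 1-hop information, one variable per agent is not enough.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $a_+=\max\{a,0\}$. The Euclidean projection onto a closed convex set $X$ is $\Pi_X$, and $\mathrm{co}$ denotes the convex hull. A box is a product of closed, possibly unbounded, intervals.

### A. Exchange networks

A network is a finite simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$, $\mathcal E\neq\emptyset$, and weights $w\in[0,W]^{\mathcal E}$. We fix $W\ge2$. The set of neighbors of $i$ is $\mathcal N_i$. The matching linear program and its dual are

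$$\max\Big\{w^Tm:\ m\ge0,\ \sum_{j\in\mathcal N_i}m_{ij}\le1\ \ \forall i\in\mathcal V\Big\},\tag{1}$$

$$\min\Big\{\mathbf 1^T\alpha:\ \alpha\ge0,\ \alpha_i+\alpha_j\ge w_{ij}\ \ \forall ij\in\mathcal E\Big\}.\tag{2}$$

We call a solution of (2) a *stable allocation*. When (1) has an integral solution, as it does on bipartite graphs, these are exactly the allocations of stable outcomes [2], [3]. A feasible $m$ with equality at every agent is a *fractional perfect matching*.

The *options* of agent $i$ are the elements of $\mathcal N_i\cup\{0\}$, where $0$ means staying unmatched. With the conventions $\alpha_0=w_{i0}=0$, the *slack* of option $j$ is

$$s_{ij}=\alpha_i+\alpha_j-w_{ij}.$$

An option is *tight* if its slack is zero. Given a matching $M$, the option *used* by $i$ is denoted $M(i)$. The pair $(M,\alpha)$ is a *Nash outcome* if all slacks are nonnegative, all used options are tight, and every $ij\in M$ satisfies

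$$\alpha_i-\mathtt{ba}_{i\setminus j}=\alpha_j-\mathtt{ba}_{j\setminus i}.\tag{3}$$

Here $\mathtt{ba}_{i\setminus j}$ is the largest value of $w_{ik}-\alpha_k$ over the options $k\ne j$ of $i$.

A bipartite graph, with sides $P$ and $Q$, is *elementary* if it is connected and each edge lies in a perfect matching. Connected regular bipartite graphs are elementary.

### B. Graph covers

A *cover* of $\mathcal G$ is given by a finite set $\Sigma$ of *sheets* and a permutation $\pi_e$ of $\Sigma$ for each edge $e=ij$, taken with a fixed orientation. Its agents are the pairs $(i,\sigma)$, and its edges join $(i,\sigma)$ to $(j,\pi_e(\sigma))$. We call $i$ the *name* of $(i,\sigma)$. Different copies of an edge may carry different weights. The graph $\mathcal G$ covers itself, and covers of bipartite graphs are bipartite.

### C. Dimension and fixed points

Besides Brouwer's theorem and Farkas' lemma, we use the following facts.

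- **(F1)** Every open cover of a compact subset of $\mathbb R^N$ has a finite open refinement in which each point lies in at most $N+1$ sets [14].
- **(F2)** In a compact metric space, every open set containing a connected component contains a closed and open set containing that component [14].
- **(F3)** Let $K$ be a bounded convex subset of a normed space, $F:K\to K$ nonexpansive, and $h\in(0,1)$. The iterates $x_{k+1}=(1-h)x_k+hF(x_k)$, with $x_0\in K$, satisfy $\|F(x_k)-x_k\|\le\operatorname{diam}(K)/\sqrt{\pi kh(1-h)}$ in that norm [15].

## III. Distributed protocols

This section specifies the dynamics to which our bounds apply.

**Definition III.1 (Protocols).** An *$r$-hop protocol* for $\mathcal G$ assigns to each $i\in\mathcal V$ a box $X_i\subseteq\mathbb R^{d_i}$ and a locally Lipschitz function $f_i$. The first coordinate of the state $x_i\in X_i$ is the allocation $\alpha_i$. The arguments of $f_i$ are the weights and states along the walks of length at most $r$ from $i$, indexed by the names on the walk. The dynamics are

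$$\dot x_i=[f_i(w,x)]_{X_i},\tag{4}$$

where the brackets set to zero any component that points out of $X_i$ at its boundary. On a cover, every agent named $i$ uses $X_i$ and $f_i$.

The *dimension* of the protocol is $N=\sum_i d_i$. It has *private weights* if each $f_i$ depends on $w$ only through the weights of the edges at $i$. •

Every 1-hop protocol has private weights. The rules may be tailored to $\mathcal G$ and may differ between names. We assume that solutions of (4) exist for all $t\ge0$. They are unique and define a semiflow $\varphi_t(w,x)$ that is continuous in $(t,w,x)$, by the usual Gronwall estimate for projected systems [16].

Let $X=\prod_iX_i$. For any $h>0$, the equilibria are the fixed points of

$$\Phi^h(w,x)=\Pi_X\big(x+hf(w,x)\big).\tag{5}$$

In particular, each agent can test its part of the equilibrium condition from the arguments of its own rule.

**Definition III.2 (Properties of protocols).** An equilibrium is *false* if its allocation is not stable. A protocol for a bipartite graph $\mathcal G$ may have the following properties.

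*Correct:* On every weighted cover, every trajectory converges to an equilibrium that is not false.

*Bounded:* Either $X$ is compact, or the following both hold on $\mathcal G$: all trajectories converge for all $w$ near $\mathbf 1$, and the equilibria for $w=\mathbf 1$ form a bounded set.

*Monotone:* $X$ is compact and, for some $h>0$, the map (5) preserves a coordinatewise order $\preceq$ on every weighted cover. Each coordinate of each $X_i$ carries either the usual order or its reverse. The allocation has the usual order on $P$ and the reverse order on $Q$. •

The first stage of [1] applies the dynamics [1, (5)] to the standard form of (2). Store each edge variable at one endpoint. By [2, Theorem II.2], this gives a correct and bounded 1-hop protocol of dimension $n+2|\mathcal E|$. Lipschitz iterations $x\mapsto F(w,x)$ on compact boxes are also covered by our results on equilibria, by taking $f=F-x$.

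## IV. Bargaining with ties

### A. A lower bound on the number of variables

The following is our main result.

**Theorem IV.1 (One variable per edge is necessary).** *Let $\mathcal G$ be an elementary bipartite graph. Consider a bounded protocol for $\mathcal G$ with private weights and dimension $N<|\mathcal E|$. Then, for every $\rho\in(0,1)$, some cover of $\mathcal G$ with weights in $[1-\rho,1+\rho]$ has a false equilibrium. In particular, every correct and bounded protocol with private weights has $N\ge|\mathcal E|$.*

The proof studies the set of weight vectors for which a given state is an equilibrium. The first lemma shows that, if $N$ is small, one such set has a large connected component. The second shows that, without false equilibria, all weights in a component share an optimal fractional matching. These conclusions turn out to be incompatible.

**Lemma IV.2 (A state shared by a large connected set).** *Let $B\subset\mathbb R^D$ be a closed Euclidean ball centered at $0$, let $Y\subset\mathbb R^N$ be nonempty, compact and convex, and let $\Phi:B\times Y\to Y$ be continuous. If $N<D$, then for some $x\in Y$ the set*

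$$Z_x=\{u\in B:\Phi(u,x)=x\}$$

*has a connected component $C$ with $0\in\mathrm{co}(C\cap\partial B)$.*

*Proof.* Suppose not. For $v\in\mathbb R^D$, define the relatively open proper subset

$$U_v=\{u\in B:\ u\notin\partial B\ \text{ or }\ v^Tu>0\}$$

of $B$. By strict separation, each component of each $Z_x$ lies in some $U_v$.

We first construct a cover of the compact set $Z=\{(u,x):u\in Z_x\}$. Fix $x$. By (F2) and compactness, $Z_x$ splits into finitely many disjoint compact sets, each contained in some $U_v$. Enlarge them to pairwise disjoint relatively open sets $O_{x,l}\subset B$, each still contained in some $U_v$. Since $Z$ is compact, $x$ has an open neighborhood $V_x$ in $Y$ such that $Z_{x'}\subseteq\bigcup_lO_{x,l}$ for all $x'\in V_x$.

Apply (F1) to refine $\{V_x\}$ to a finite cover $\{V'_q\}$ with $V'_q\subseteq V_{x_q}$. List the sets $O_{x_q,l}\times V'_q$ as $R_1,\dots,R_p$. They are open in $B\times Y$, they cover $Z$, and each point lies in at most $N+1$ of them. Choose $v_k$ with $R_k\subseteq U_{v_k}\times Y$.

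Let $\psi_k(z)$ be the distance from $z$ to $(B\times Y)\setminus R_k$. Choose $c>0$ such that $\sum_k\psi_k\ge c$ on $Z$, and define

$$G(z)=\frac{\sum_k\psi_k(z)v_k}{\max\{c,\sum_k\psi_k(z)\}},\qquad z\in B\times Y.$$

This map is continuous. On $Z$, its value is a convex combination of at most $N+1$ of the $v_k$. Hence $G(Z)$ lies in finitely many affine subspaces of dimension at most $N<D$.

Moreover, $G(u,x)^Tu>0$ on the compact set $Z\cap(\partial B\times Y)$. We can therefore choose $b\notin G(Z)$ so small that

$$(G(u,x)-b)^Tu>0\quad\text{on }Z\cap(\partial B\times Y).\tag{6}$$

By Brouwer's theorem, the map

$$(u,x)\mapsto\big(\Pi_B(u+b-G(u,x)),\ \Phi(u,x)\big)$$

has a fixed point $(u,x)$. This point lies in $Z$, so $b-G(u,x)$ is nonzero. It is also an outward normal to $B$ at $u$. Thus $u\in\partial B$ and $b-G(u,x)=\lambda u$ with $\lambda>0$, contradicting (6). ∎

**Lemma IV.3 (A matching shared by a connected set).** *Let $\mathcal G$ be elementary bipartite and let $\rho>0$ be sufficiently small, depending only on $\mathcal G$. Suppose that a protocol with private weights has no false equilibrium on any cover with weights in $[1-\rho,1+\rho]$. Let $x$, with allocation $\alpha$, be an equilibrium on $\mathcal G$ for all $w$ in a nonempty connected set $C\subseteq[1-\rho,1+\rho]^{\mathcal E}$. Then there is a fractional perfect matching $m$ such that*

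$$m_{ij}>0\ \Longrightarrow\ \alpha_i+\alpha_j=w_{ij}\quad\text{for all }w\in C.$$

*Proof.* For $w=\mathbf 1$, every perfect matching solves (1), so every edge is tight in every stable allocation. By connectedness, such an allocation equals some $a$ on $P$ and $1-a$ on $Q$. Stable allocations lie in $[0,W]^n$, and limits of stable allocations are stable for the limiting weights. Hence, for small $\rho$, every stable allocation is positive on all of $P$ or on all of $Q$. By symmetry, assume $\alpha>0$ on $P$.

For $w\in C$, let $H(w)=\{ij\in\mathcal E:\alpha_i+\alpha_j=w_{ij}\}$. Let $\mathcal H$ be the finite family of these sets. For each $H\in\mathcal H$, choose $w^H\in C$ with $H(w^H)=H$. We claim that a single vector $\mu\in\mathbb R_{\ge0}^{\mathcal E}$ satisfies, for all $H\in\mathcal H$,

$$\sum_{j:\,ij\in H}\mu_{ij}\ge1\quad(i\in P),\qquad\sum_{i:\,ij\in H}\mu_{ij}\le1\quad(j\in Q).\tag{7}$$

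Otherwise, Farkas' lemma gives nonnegative integers $y_{v,H}$ such that

$$\sum_{H\ni ij}y_{i,H}\le\sum_{H\ni ij}y_{j,H}\qquad(ij\in\mathcal E,\ i\in P,\ j\in Q),\tag{8}$$

$$\sum_H\sum_{i\in P}y_{i,H}>\sum_H\sum_{j\in Q}y_{j,H}.\tag{9}$$

We turn these integers into a cover with a false equilibrium. Take the sheets $(H,l)$ with $H\in\mathcal H$ and $1\le l\le\max y$. *Mark* the agent $(v,H,l)$ if $l\le y_{v,H}$.

For each edge $e=ij$ with $i\in P$, let $\pi_e$ fix the sheets with $e\notin H$. Let it permute the sheets with $e\in H$ so that each marked copy of $i$ in these sheets is joined to a marked copy of $j$. This is possible by (8). Give the copy of $e$ at $(i,H,l)$ the weight $w^H_e$.

An edge changes sheets only between sheets in which its weight is $\alpha_i+\alpha_j$. Therefore every agent $(v,H,l)$, on either side, has the same incident weights as $v$ has under $w^H$. Give every agent named $v$ the state $x_v$. The states along any walk are then the same as in $\mathcal G$. Since weights are private, this state is an equilibrium of the cover.

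Its allocation is not stable. Indeed, lower the allocation of every marked agent over $P$ by $\eta>0$, and raise that of every marked agent over $Q$ by $\eta$. Every tight edge at a lowered agent ends at a raised agent, and $\alpha>0$ on $P$. The new allocation is thus feasible for small $\eta$, and by (9) its sum is smaller. This contradiction proves the claim.

Summing (7) over each side gives $|P|\le\sum_{e\in H}\mu_e\le|Q|$. As $|P|=|Q|$, every inequality in (7) is an equality. So, for each $w\in C$, the vector $m(w)$ that equals $\mu$ on $H(w)$ and zero elsewhere is a fractional perfect matching.

Finally, if $w'\in C$ is close to $w$, then $H(w')\subseteq H(w)$, and hence $m(w')\le m(w)$. Both vectors sum to $|P|$, so they are equal. Thus $m(\cdot)$ is locally constant on the connected set $C$, and therefore constant. ∎

*Proof of Theorem IV.1.* Suppose that, for some $\rho$, there is no such false equilibrium. We may decrease $\rho$ freely. Let $B\subset\mathbb R^{\mathcal E}$ be the closed ball of radius $\rho$ centered at $0$.

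We need a compact convex set $Y\subseteq X$ and a continuous map $\Phi:B\times Y\to Y$ whose fixed points are equilibria for the weights $\mathbf 1+u$. If $X$ is compact, take $Y=X$ and use (5).

Otherwise, choose an open ball containing all equilibria for $w=\mathbf 1$, and let $K$ be the intersection of its closure with $X$. Every trajectory for these weights eventually stays in the open ball. By continuity, each compact $S\subseteq X$ has a time $\tau(S)$ such that every trajectory from $S$ visits $K$ during $[1,\tau(S)]$. Trajectories from $K$ therefore never leave the compact set

$$K'=\bigcup_{0\le t\le\tau(K)}\varphi_t(\mathbf 1,K).$$

Let $Y$ be the intersection of $X$ with a closed ball whose interior contains $K'$, and put $T=\tau(Y)$. Then $\varphi_T(\mathbf 1,Y)\subseteq K'$. For small $\rho$, the map $\Phi(u,x)=\varphi_T(\mathbf 1+u,x)$ thus sends $B\times Y$ into $Y$. Its fixed points lie on trajectories that are periodic and convergent, so they are equilibria.

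Apply Lemma IV.2 with $D=|\mathcal E|$. We obtain a state $x$, a connected set $C$, and points $u^1,\dots,u^k\in C\cap\partial B$ with

$$\sum_a\lambda_au^a=0,\qquad\sum_a\lambda_a=1,\qquad\lambda_a>0.$$

Let $\alpha$ be the allocation of $x$, and let $s^a\ge0$ be its vector of edge slacks for the weights $\mathbf 1+u^a$. By Lemma IV.3, applied to $\mathbf 1+C$, one fractional perfect matching $m$ satisfies $m^Ts^a=0$ for all $a$.

The average $s=\sum_a\lambda_as^a\ge0$ has entries $\alpha_i+\alpha_j-1$. Every fractional perfect matching $m'$ therefore satisfies

$$m'^Ts=\mathbf 1^T\alpha-|P|=m^Ts=0.$$

Each edge lies in a perfect matching, so $s=0$. Hence every $s^a$ is zero, and $u^a=s-s^a=0$. This contradicts $u^a\in\partial B$. ∎

### B. Tightness of the bound

The slack variables of [1] can be eliminated with the standard augmented Lagrangian for inequality constraints; see, e.g., [17]. We include a convergence proof for completeness. Store a variable $m_{ij}\in\mathbb R$ at one endpoint of each edge, set $y_{ij}=(m_{ij}-s_{ij})_+$, and consider

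$$\dot\alpha_i=\Big[\sum_{j\in\mathcal N_i}y_{ij}-1\Big]_{\mathbb R_{\ge0}},\qquad\dot m_{ij}=y_{ij}-m_{ij}.\tag{10}$$

**Proposition IV.4 (One variable per edge and per agent suffices).** *On every network, the semiflow of (10) is nonexpansive, and each trajectory converges to a pair of solutions of (2) and (1). On a bipartite graph, (10) is thus a correct and bounded 1-hop protocol of dimension $|\mathcal E|+n$.*

*Proof.* The equation $y=m$ says that $m\ge0$, $s\ge0$ and $m^Ts=0$. The equilibria are therefore the primal-dual solutions, which lie in $[0,W]^n\times[0,1]^{\mathcal E}$.

Let $\Delta$ denote the difference between two trajectories. Since $y$ is the projection of $m-s$ onto the nonnegative orthant, $\|\Delta y\|^2\le\Delta y^T(\Delta m-\Delta s)$. The brackets in (10) can only decrease $\Delta\alpha^T\Delta\dot\alpha$. Hence, almost everywhere,

$$\frac12\frac{d}{dt}\big(\|\Delta\alpha\|^2+\|\Delta m\|^2\big)\le\Delta s^T\Delta y+\Delta m^T(\Delta y-\Delta m)\le-\|\Delta y-\Delta m\|^2.$$

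This proves nonexpansiveness. Comparing with an equilibrium shows that each trajectory is bounded and that $y=m$ on its $\omega$-limit set.

Along a trajectory in that set, $m$ is constant, and so is the drift $\sum_jm_{ij}-1$ of each $\alpha_i$. No drift is positive, by boundedness. Coordinates with negative drift reach zero in finite time. The $\omega$-limit set thus contains an equilibrium, and nonexpansiveness gives convergence to it. ∎

For a connected bipartite graph that is regular of degree $d$, the least dimension of a correct and bounded protocol with private weights is therefore between $nd/2$ and $nd/2+n$.

### C. Monotone protocols

Bargaining rules are often monotone: a better position for one side leads to better offers for that side. We show that this property is incompatible with ties, even when weights are not private.

Let $K_{2,3}$ be the complete bipartite graph with $|P|=2$ and $|Q|=3$. Under unit weights, each agent of $Q$ is unmatched in some optimal matching. The only stable allocation is thus $1$ on $P$ and $0$ on $Q$.

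**Theorem IV.5 (No monotone protocol is correct).** *Consider a monotone $r$-hop protocol for $K_{2,3}$, with any $r\ge1$ and any dimension. Suppose that it has an equilibrium with a stable allocation on every cover with weights in $\{0,1\}$ whose edges of weight one form a tree. Then, on $K_{2,3}$ with unit weights, it has an equilibrium with $\alpha\le0$ on $P$ and $\alpha\ge1$ on $Q$. In particular, no monotone protocol for $K_{2,3}$ is correct.*

*Proof.* For even $R\ge2$, let $T_R$ be the tree of nonbacktracking walks of length at most $R$ from a fixed agent of $P$. Name each vertex after the end of its walk, and give all edges weight one.

Add vertices until all five names occur equally often. The copies of each edge of $K_{2,3}$ form a partial matching between the copies of its endpoints. Complete it to a perfect matching with edges of weight zero. The result is a cover in which vertices of depth less than $R$ have no new edges. Let $x^R$ be an equilibrium on it with a stable allocation.

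Every $Q$-vertex of $T_R$ has exactly two neighbors in $T_R$. Root the tree at any $P$-vertex and match each $Q$-vertex to its child. This matching is optimal, because giving one to each $Q$-vertex of $T_R$ and zero to all others is feasible for (2) and has the same value. The matching leaves the chosen root unmatched. By complementary slackness, the allocation of $x^R$ is $0$ on the $P$-vertices of $T_R$ and $1$ on its $Q$-vertices.

For $k\ge0$ and each name $v$, define

$$y^k_v=\inf\{x^R_{\tilde v}:\ R\text{ even},\ \tilde v\in T_R\text{ is named }v\text{ and has depth at most }R-k\},$$

where the infimum is taken in the order $\preceq$. The states $y^k\in X$ increase with $k$, so they converge to some $y\in X$. The allocation of $y$ is $0$ on $P$ and $1$ on $Q$.

Let $\Phi$ be the order-preserving map (5) on $K_{2,3}$ with unit weights. Suppose that $\tilde v$ is named $v$ and has depth at most $R-k-r$. Walks of length at most $r$ from $\tilde v$ meet only unit weights and vertices of depth at most $R-k$. Since $x^R$ is an equilibrium, monotonicity gives $x^R_{\tilde v}\succeq\Phi_v(y^k)$.

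Taking infima yields $y^{k+r}\succeq\Phi(y^k)$, and continuity yields $y\succeq\Phi(y)$. The iterates of $\Phi$ from $y$ therefore decrease to a fixed point $x\preceq y$. This is the required equilibrium. ∎

**Remark IV.6 (The iteration of Bayati et al.).** The iteration of [5] is monotone on bipartite graphs, and remains so if each agent adds a variable that tracks its best offer. Its false equilibrium can be checked directly. On $K_{2,3}$ with unit weights, let the agents of $P$ report best alternatives equal to $0$, and those of $Q$ report $1$. This is a fixed point of [5, (4) and (6)] with total earnings $3$, whereas the optimum is $2$. The statement about tied instances in Theorem 1(b) of the arXiv version of [5] thus needs a further hypothesis. Its results for a unique optimum are unaffected. Theorem IV.5 shows that no change of the rule within the monotone protocols removes the problem. •

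### D. Networks close to a tie

False equilibria also affect networks without ties. Let $\mathrm{val}(w)$ be the value of (1), and define

$$\mathrm{err}(w,\alpha)=|\mathbf 1^T\alpha-\mathrm{val}(w)|+\max_{i\in\mathcal V}\ \max_{j\in\mathcal N_i\cup\{0\}}(-s_{ij})_+.$$

This function is continuous and vanishes exactly at stable allocations.

**Corollary IV.7 (Uniformity in the weights).**

(i) *If a protocol has a false equilibrium on a bipartite network, then there are $\eta>0$ and a compact set $K$ of states with the following property. For every $T$, on the same graph, $\mathrm{err}\ge\eta$ throughout $[0,T]$ for a nonempty relatively open set of weights and initial states in $K$. For all these weights, (1) has a unique solution.*

(ii) *Under (10) on a fixed graph, $\mathrm{err}\to0$ uniformly over all weights in $[0,W]^{\mathcal E}$ and all initial states in any compact set.*

*Proof.* For (i), let $2\eta$ be the error of the false equilibrium and let $K$ be a compact neighborhood of it. The claim follows from continuity of the semiflow, because the weights with a unique optimum form an open dense set.

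For (ii), Proposition IV.4 shows that the trajectories considered stay in one compact set. The continuous functions $\|\varphi_{t+1}(w,x)-\varphi_t(w,x)\|$ decrease to zero as $t\to\infty$, hence uniformly by Dini's theorem. If (ii) failed, passing to a limit would give a point with $\varphi_1(w,x)=x$ and positive error. Its trajectory is periodic and convergent, so it would be a false equilibrium. This contradicts Proposition IV.4. ∎

## V. Bargaining without ties

We now show that both obstructions disappear when the optimum is unique. The graph need not be bipartite.

### A. Two variables per agent suffice

Agent $i$ keeps its allocation $\alpha_i$ and an estimate $\beta_i$ of its second-best offer. Let $\mathtt{sb}_i(\alpha)$ be the second largest entry, counted with multiplicity, of the list

$$0,\quad0,\quad(w_{ij}-\alpha_j)_{j\in\mathcal N_i}.$$

Consider the 1-hop dynamics

$$\dot\alpha_i=\max\Big\{0,\ \max_{j\in\mathcal N_i}\tfrac12(w_{ij}+\beta_i-\beta_j)\Big\}-\alpha_i,\tag{11a}$$

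$$\dot\beta_i=\mathtt{sb}_i(\alpha)-\beta_i.\tag{11b}$$

Each agent moves toward the best Nash split available with any neighbor, so no partner has to be chosen in advance.

Write (11) as $\dot x=F(x)-x$. The map $F$ is nonexpansive in $\|\cdot\|_\infty$ and sends $[0,W]^{2n}$ into itself. On that box, and on a bipartite graph, (11) is a monotone protocol with $h=1$.

Suppose that (1) has a unique solution and that it is the indicator vector of a matching $M$. Let $g>0$ be the difference between $\mathrm{val}(w)$ and the best value at any other vertex of the feasible polytope.

**Theorem V.1 (Convergence to Nash outcomes).** *Suppose that (1) has a unique solution and that it is integral. Then every trajectory of (11) in $\mathbb R^{2n}$ converges. Its limiting allocation forms a Nash outcome with $M$, and the tight edges at the limit are exactly those of $M$.*

*Moreover, let $x(0)\in[0,W]^{2n}$ and $\delta(t)=4W/\sqrt{\pi t}$. For*

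$$t>\frac{64\,n^2(n+1)^2W^2}{\pi g^2},$$

*every used option has slack in $[-\delta(t),\delta(t)]$, every unused option has slack greater than $\delta(t)$, and (3) holds up to an error of $2\delta(t)$.*

From that time on, each agent finds its partner by choosing its option of least slack. The proof rests on the following lemma.

**Lemma V.2 (Approximate equilibria identify the matching).** *Under the hypothesis of Theorem V.1, let $\|F(x)-x\|_\infty\le\delta/4$, where $0\le(2n+2)\delta<g/n$. Then used options have slack in $[-\delta,\delta]$, unused options have slack greater than $\delta$, and (3) holds up to an error of $2\delta$.*

*Proof.* Put $p_i=\alpha_i-\mathtt{sb}_i(\alpha)$. This is the second smallest entry of the list of slacks of $i$, in which option $0$ appears twice. Substituting $|\beta_i-\alpha_i+p_i|\le\delta/4$ into (11a) gives

$$\Big|\max\Big\{-\alpha_i,\ \max_{j\in\mathcal N_i}\tfrac12(p_j-p_i-s_{ij})\Big\}\Big|\le\frac\delta2.\tag{12}$$

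Applying this at both ends of an edge gives

$$|p_i-p_j|\le s_{ij}+\delta\qquad(ij\in\mathcal E).\tag{13}$$

By (12) and (13), every option has slack at least $-\delta$.

*Step 1: every agent has an option of slack at most $\delta$.* Let $\ell_i$ be the least slack of $i$. Suppose that $\ell=\max_k\ell_k>\delta$, and let $\ell_i=\ell$. Since $\alpha_i\ge\ell$, (12) provides a neighbor $j$ with

$$p_j\ge p_i+s_{ij}-\delta>s_{ij}.$$

Thus $i$ is the unique option of least slack for $j$. It follows that $\ell\ge\ell_j=s_{ij}\ge\ell$, so equality holds throughout.

The same argument applied to $j$ provides a neighbor $k$ with $s_{jk}=\ell$ and $p_k\ge p_j+\ell-\delta$. By uniqueness, $k=i$. Adding the two inequalities gives $\ell\le\delta$, a contradiction.

*Step 2: a reference allocation.* Put $\gamma=g/n$ and add the variables $m_{i0}=1-\sum_{j\in\mathcal N_i}m_{ij}\ge0$ to (1). Increase by $\gamma$ the objective coefficient of every variable that is zero at $M$. This raises the value of any feasible point by at most $n\gamma=g$, so $M$ remains optimal.

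Let $\alpha^*$ be a dual solution of the modified program, and let $s^*$ be its slacks for the original weights. Then $s^*=0$ on used options and $s^*\ge\gamma$ on unused ones. With $z=\alpha-\alpha^*$ and $z_0=0$, we obtain

$$z_i+z_{M(i)}\ge-\delta,\qquad z_i+z_j\le s_{ij}-\gamma\quad\text{for options }j\ne M(i).\tag{14}$$

*Step 3: every unused option has slack greater than $\delta$.* Suppose not. We construct agents $k_1,\dots,k_{n+1}$ with

$$-\delta>z_{k_1}>z_{k_2}>\dots>z_{k_{n+1}},$$

such that $k_q$ has an unused option of slack at most $(2q-1)\delta$. This is impossible, since there are only $n$ agents.

An unused option with $s_{ij}\le\delta$ satisfies $z_i+z_j<-2\delta$ by (14). One of its ends has $z<-\delta$ and is therefore an agent. Call it $k_1$.

Given $k=k_q$ with $q\le n$, let $j=M(k)$. By (14), $z_j\ge-\delta-z_k>0$, so $j$ is an agent. We claim that $j$ has an unused option $k'$ of slack at most $(2q+1)\delta$. If $s_{jk}>\delta$, this follows from Step 1. If $s_{jk}\le\delta$, then $k$ has two options of slack at most $(2q-1)\delta$. Hence $p_k\le(2q-1)\delta$, and (13) gives $p_j\le(2q+1)\delta$. The used option appears only once in the list of $j$, so the claim follows.

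Now (14) gives

$$z_{k'}\le(2q+1)\delta-\gamma-z_j\le z_k+(2q+2)\delta-\gamma<z_k.$$

In particular, $k'$ is an agent, and $j$ is an unused option of $k'$ with slack at most $(2q+1)\delta$. Setting $k_{q+1}=k'$ completes the construction.

By Steps 1 and 3, the used option of each agent has slack in $[-\delta,\delta]$ and is its unique option of least slack. For $ij\in M$, we therefore have $p_i=\alpha_i-\mathtt{ba}_{i\setminus j}$, and likewise for $j$. Inequality (13) then bounds the error in (3) by $2\delta$. ∎

*Proof of Theorem V.1.* Let $K$ be a compact convex set with $x(0)\in K$ and $F(K)\subseteq K$. The iterates in (F3) with $h=t/k$ are Euler approximations of (11). Letting $k\to\infty$ shows that $x(t)\in K$ and

$$\|F(x(t))-x(t)\|_\infty\le\operatorname{diam}_\infty(K)/\sqrt{\pi t}.\tag{15}$$

By Brouwer's theorem, $F$ has a fixed point in $[0,W]^{2n}$. Every closed $\|\cdot\|_\infty$-ball about a fixed point is mapped into itself. Each trajectory is therefore bounded, and its distance to each fixed point is nonincreasing. By (15), its cluster points are fixed points, so it converges.

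Lemma V.2 with $\delta=0$ gives the claims about the limit. The remaining claims follow from the same lemma and (15) with $K=[0,W]^{2n}$. ∎

### B. One variable per agent does not suffice

**Proposition V.3 (Allocations alone are not enough).** *On the path with four agents, no protocol with private weights and one variable per agent converges to a Nash allocation for all weights for which (1) has a unique solution.*

*Proof.* Give the edges the weights $a,1,b$, with $a+b<1$. The middle edge is the unique optimum, and the unique Nash allocation is

$$\Big(0,\ \frac{1+a-b}2,\ \frac{1-a+b}2,\ 0\Big).$$

So $(0,\frac12,\frac12,0)$ must be an equilibrium both for $a=b=\frac18$ and for $a=b=\frac38$. The first two agents do not see $b$, and the last two do not see $a$. The same state is therefore an equilibrium for $(a,b)=(\frac18,\frac38)$, where it is not the Nash allocation. ∎

## VI. Conclusions and future work

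When the matching program has a unique solution and it is integral, the edge variables and the 2-hop information of [1] can both be removed. When ties are allowed, correct and bounded protocols with private weights need at least $|\mathcal E|$ variables on elementary bipartite graphs, and $|\mathcal E|+n$ suffice. Monotone protocols cannot handle all bipartite networks in any dimension.

Both lower bounds require success from every state and on every cover. They do not apply to methods that rely on a prescribed initialization, unique identifiers, or a bound on the network size. Nor do they apply to discontinuities other than projection onto a box. We do not know whether Theorem IV.1 persists when agents see weights two hops away, or when they have unique identifiers. The exact minimum between $|\mathcal E|$ and $|\mathcal E|+n$ also remains open.
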